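# Sharp Sample Complexity Exponents for Koopman Identification of Contractive Dynamics with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the Koopman matrix of a closed, square-integrable dictionary can be estimated from $T$ steps of a stationary trajectory. The dynamics are a $\rho$-Lipschitz map, $0<\rho<1$, plus standard Gaussian noise. Chen and Vaidya stated an error bound of order $T^{-1/2}$ whose constant involves only the variance of the lifted noise and two moments of the empirical Gram matrix. We determine the best exponent that a bound in these quantities can have. For least squares it is $(1-\rho)/2$. In each fixed state dimension $n\ge4$, no estimator that sees only the lifted data does better, while the best exponent over all estimators is the strictly larger number $(1-\rho^2)/(2+2\rho^2)$. Both are below $1/2$. Thus the square-root bound needs a further hypothesis, whichever estimator is used. Two examples show that least squares is this slow even for linear systems.

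## I. Introduction

The Koopman operator turns a nonlinear system into a linear one by acting on functions of the state. If a finite dictionary $\Psi$ is closed under this action, then the lifted state obeys
$$\Psi(x_{t+1})=\mathbf K^\top\Psi(x_t)+\delta_t,$$
where $\delta_t$ is a martingale difference. Extended dynamic mode decomposition (EDMD) [2] estimates $\mathbf K$ by least squares. For stable linear systems with Gaussian noise, least squares has error of order $T^{-1/2}$ and is essentially optimal [3], [4]. How much of this survives the lifting?

Chen and Vaidya [1] adapted a linear result of Lokhov et al. [5] to this setting. They state that, with probability at least $1-\epsilon$, the least squares estimator satisfies
$$\|\hat{\mathbf K}-\mathbf K\|_F\le\frac{\sqrt{\Delta SB}}{\epsilon\sqrt T},\qquad S=\mathbb E\operatorname{Tr}\hat\Sigma_0,\quad B=\mathbb E\|\hat\Sigma_0^{-1}\|_F^2 .\tag{1}$$
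Here $\hat\Sigma_0$ is the empirical Gram matrix and $\Delta$ bounds the variances of the entries of $\delta_t$. Their proof uses $\mathbb E\{\psi_k(x_t)^2\delta_{t,j}^2\}\le\Delta\,\mathbb E\psi_k(x_t)^2$. This step is valid if $\Delta$ bounds the *conditional* variance. But the conditional variance is unbounded already in the first example of [1], where it equals $4\rho^2x_1^2+2$ for the observable $x_1^2$.

Later results use other hypotheses. The general $T^{-1/2}$ bounds for EDMD [6], [7] do not need closure, but they involve fourth moments of the dictionary. Ziemann and Tu [8] assume a comparison between higher and second moments on the function class. Kernel estimators have minimax theory for bounded kernels [9] and guarantees under uniform ergodicity [10]. A lower bound of order $T^{-1/2}$ for eigenvalues is given in [11], with Gaussian noise added directly in the lifted space. To our knowledge, the rate obtainable from $\Delta$, $S$ and $B$ alone has not been determined.

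We determine its exponent for stationary trajectories of $\rho$-contractions with additive standard Gaussian noise. The answer involves two numbers,
$$\alpha_{\rm lift}(\rho)=\frac{1-\rho}{2}\quad<\quad\alpha_{\rm state}(\rho)=\frac{1-\rho^2}{2(1+\rho^2)}\quad<\quad\frac12 .$$
Least squares satisfies a dimension-free version of (1) with exponent $\alpha_{\rm lift}$. In each fixed dimension, an estimator that uses the states and the known noise law attains every exponent below $\alpha_{\rm state}$. Matching lower bounds hold with four states, two observables and bounded $\Delta,S,B$. No method based on the lifted data alone improves on $\alpha_{\rm lift}$, and no method at all improves on $\alpha_{\rm state}$. For $\rho=1/2$, accuracy $a$ therefore costs $a^{-4+o(1)}$ samples in the worst case from lifted data, and $a^{-10/3+o(1)}$ samples from the states.

Several tools are borrowed. The upper bounds combine the hypercontractivity of Nelson and Gross [12], [13] with the von Bahr–Esseen inequality [15]. Removing bias by a Taylor expansion with Hermite polynomials goes back to Ibragimov, Nemirovski and Khasminskii; see [16], [17]. Hiding a perturbation on a rare event is standard in lower bounds for heavy-tailed means [18]. Here this has to be done while preserving exact closure, Gaussian noise and a bound on $B$.

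Section II fixes the setting. Section III proves the upper and lower bounds. Section IV gives two examples, and Section V concludes.

## II. Preliminaries

Consider
$$x_{t+1}=F(x_t)+\xi_t,\qquad x_t\in\mathbb R^n,\tag{2}$$
with independent $\xi_t\sim N(0,I_n)$. As in the examples of [1], the state space is unbounded. The Koopman operator is $[\mathbb Uh](x)=\mathbb E\,h(F(x)+\xi)$.

**Assumption 1.** The map $F$ is $\rho$-Lipschitz in the Euclidean norm $|\cdot|$, where $0<\rho<1$. The trajectory is the stationary solution of (2), with marginal law $\mu$. The dictionary $\Psi=[\psi_1,\dots,\psi_N]^\top$ has entries in $L^2(\mu)$ and is closed, that is, $\mathbb U\Psi=\mathbf K^\top\Psi$ for a matrix $\mathbf K$.

The data are $x_1,\dots,x_{T+1}$. Put $\delta_t=\Psi(x_{t+1})-\mathbf K^\top\Psi(x_t)$ and
$$\hat\Sigma_0=\frac1T\sum_{t=1}^T\Psi(x_t)\Psi(x_t)^\top,\qquad \hat\Sigma_1=\frac1T\sum_{t=1}^T\Psi(x_t)\Psi(x_{t+1})^\top .$$
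The least squares estimator $\hat{\mathbf K}=\hat\Sigma_0^{-1}\hat\Sigma_1$ satisfies
$$\hat{\mathbf K}-\mathbf K=\hat\Sigma_0^{-1}R,\qquad R=\frac1T\sum_{t=1}^T\Psi(x_t)\delta_t^\top.\tag{3}$$
Let $\Sigma_0=\mathbb E\hat\Sigma_0$, let $S$ and $B$ be as in (1), and take $\Delta=\mathbb E|\delta_t|^2$. Note that $\Delta\le S=\mathbb E|\Psi|^2$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, or of a function under $\mu$. For random matrices it is the $L^p$ norm of the Frobenius norm.

**Definition 2 (Estimators).** An *estimator* is a possibly randomized function of the data. It may depend on $\Psi$, $\rho$ and $T$, but not on $F$. It is *lifted* if it uses the data only through $\Psi(x_1),\dots,\Psi(x_{T+1})$.

Least squares is lifted. So is any ridge, reweighted or robust regression computed from the lifted data.

The next lemma is an instance of hypercontractivity along the heat flow, which appears in adjoint form in [14]. We include Gross's argument for completeness.

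**Lemma 3.** *Under Assumption 1, for every $p>1$,*
$$\|\mathbb Uh\|_{1+(p-1)/\rho^2}\le\|h\|_p.\tag{4}$$
*Moreover, with $\ell=(1+\rho)/(1-\rho)$,*
$$\|f(x_t)g(x_{t+1})\|_{2/(1+\rho)}\le\|f\|_2\|g\|_2,\tag{5}$$
$$\operatorname{Var}_\mu(\mathbb Uh)\le\rho^2\operatorname{Var}_\mu(h),\tag{6}$$
$$\mathbb E\prod_{t=1}^Tf(x_t)\le\|f\|_\ell^T\qquad(f\ge0).\tag{7}$$

*Proof.* Changing each $\xi_{t-j}$ by $e_j$ changes $x_t$ by at most $\sum_{j\ge1}\rho^{j-1}|e_j|$. Hence $x_t$ is a limit of $(1-\rho^2)^{-1/2}$-Lipschitz functions of standard Gaussian vectors. Let $c=\rho^2/(1-\rho^2)$, and let $\nu_s$ be the law of $F(x_t)+\sqrt s\,\xi_t$ for $0\le s\le1$. The Gaussian logarithmic Sobolev inequality [13] gives
$$\operatorname{Ent}_{\nu_s}(g^2)\le2(c+s)\int|\nabla g|^2d\nu_s .$$

By positivity and density, it suffices to prove (4) when $h$ is a positive constant plus a nonnegative smooth function of compact support. Set
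$$h_s(z)=\mathbb Eh(z+\sqrt{1-s}\,\xi),\qquad p_s=1+(p-1)\frac{c+1}{c+s}.$$
The heat equation yields
$$\Big(\int h_s^{p_s}d\nu_s\Big)\frac{d}{ds}\log\|h_s\|_{L^{p_s}(\nu_s)}=\frac{p_s'}{p_s^2}\operatorname{Ent}_{\nu_s}(h_s^{p_s})+\frac{p_s-1}{2}\int h_s^{p_s-2}|\nabla h_s|^2d\nu_s .$$
Since $p_s'=-(p_s-1)/(c+s)$, the right side is nonnegative. Comparing $s=0$ with $s=1$ proves (4).

In particular $\|\mathbb Uh\|_{1+1/\rho}\le\|h\|_{1+\rho}$. By Hölder's inequality, $\mathbb E f(x_t)g(x_{t+1})\le\|f\|_{1+\rho}\|g\|_{1+\rho}$. Applying this to $|f|^{2/(1+\rho)}$ and $|g|^{2/(1+\rho)}$ gives (5). Hölder's inequality also gives $\|f\,\mathbb Uh\|_{1+\rho}\le\|f\|_\ell\|h\|_{1+\rho}$, and (7) follows by iteration. For (6), apply (4) to $1+\varepsilon h$ with $h$ bounded and centered, compare the terms of order $\varepsilon^2$, and use density. ∎

We also use the von Bahr–Esseen inequality [15] in Euclidean form. For matrix martingale differences $D_t$ and $1<p\le2$,
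$$\Big\|\sum_tD_t\Big\|_p^p\le2\sum_t\|D_t\|_p^p.\tag{8}$$
It follows by induction from the pointwise inequality $|a+b|^p\le|a|^p+p|a|^{p-2}\langle a,b\rangle+2|b|^p$.

## III. Sample Complexity from Lifted Data and from States

### A. Least squares

The summands of $R$ need not have finite variance, but they have a moment of order $p=2/(1+\rho)$. To see this, let $\bar\Psi=\Psi-\mathbb E\Psi$, so that $\delta_t=\bar\Psi(x_{t+1})-\mathbb E\{\bar\Psi(x_{t+1})\mid x_t\}$. By (6), $\Delta\ge(1-\rho^2)\mathbb E|\bar\Psi|^2$. By (5) and the conditional Jensen inequality,
$$\|\Psi(x_t)\delta_t^\top\|_p\le2\,\big\||\Psi(x_t)|\,|\bar\Psi(x_{t+1})|\big\|_p\le2\sqrt{\frac{S\Delta}{1-\rho^2}} .$$
Since $1-1/p=(1-\rho)/2$, inequality (8) gives
$$\|R\|_p\le4\,T^{-(1-\rho)/2}\sqrt{\frac{S\Delta}{1-\rho^2}}.\tag{9}$$

**Theorem 4.** *Let Assumption 1 hold, let $B<\infty$ and let $0<\epsilon<1$. With probability at least $1-\epsilon$,*
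$$\|\hat{\mathbf K}-\mathbf K\|_F\le\frac{12}{\epsilon^{1+\rho/2}\,T^{(1-\rho)/2}}\sqrt{\frac{\Delta SB}{1-\rho^2}} .$$

*Proof.* By Markov's inequality, each of the bounds $\|\hat\Sigma_0^{-1}\|_F\le\sqrt{2B/\epsilon}$ and $\|R\|_F\le(2/\epsilon)^{1/p}\|R\|_p$ fails with probability at most $\epsilon/2$. Combine them with (3) and (9). ∎

As $\rho\to0$, this becomes (1) up to a constant.

### B. An estimator that uses the states

We now replace the response $\Psi(x_{t+1})$ by one with almost the same conditional mean and lighter tails. Let
$$\Phi(z)=\mathbb E\Psi(z+\xi),\qquad z_t=F(x_t).$$
The function $\Phi$ is known to the estimator, and closure says that $\Phi(z_t)=\mathbf K^\top\Psi(x_t)$.

Fix $\alpha<\alpha_{\rm state}(\rho)$. For $1<\sigma<2$ define
$$q=\sigma+\frac{2-\sigma}{\rho^2}>2,\qquad \frac1p=\frac12+\frac1q .$$
As $\sigma\to1$, we have $1-1/p\to\alpha_{\rm state}(\rho)$. We can therefore choose $\sigma$ and $\tau>0$ such that
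$$1-1/p-(n+3)\tau>\alpha.\tag{10}$$
Set $\gamma=T^{-\tau}$, $V=\lceil T^{2\tau}\rceil$ and $k=\lceil1/\tau\rceil$.

Partition $\mathbb R^n$ into a grid of cubes of side $\gamma$. Call a time $t$ *mature* if the cube containing $x_t$ was visited at least $V$ times during $1,\dots,t-1$. In that case, let $\hat z_t$ be the average of $x_{s+1}$ over the first $V$ times $s$ at which this cube was visited. Maturity and $\hat z_t$ are determined by $\mathcal F_t$, the history $x_1,\dots,x_t$.

Let $H_{\mathbf j}$ be the monic Hermite polynomial with multi-index $\mathbf j$, so that $\mathbb EH_{\mathbf j}(e+\xi)=e^{\mathbf j}$ for $e\in\mathbb R^n$. For mature $t$, define
$$Y_t=\sum_{|\mathbf j|<k}\frac{\partial^{\mathbf j}\Phi(\hat z_t)}{\mathbf j!}\,H_{\mathbf j}(x_{t+1}-\hat z_t),$$
and otherwise put $Y_t=0$. The estimator is
$$\tilde{\mathbf K}=\hat\Sigma_0^{-1}\,\frac1T\sum_{t=1}^T\Psi(x_t)Y_t^\top.\tag{11}$$

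**Theorem 5.** *Fix $n$, $\rho$, $0<\epsilon<1$ and $\alpha<\alpha_{\rm state}(\rho)$. There is $T_0$, depending only on these numbers, such that the following holds. For $T\ge T_0$ and every $(F,\Psi)$ satisfying Assumption 1 with $B<\infty$, with probability at least $1-\epsilon$,*
$$\|\tilde{\mathbf K}-\mathbf K\|_F\le S\sqrt B\;T^{-\alpha}.$$

*Proof.* All constants and limits below are uniform in $F$, $\Psi$ and $N$.

*Step 1: an envelope.* Let $G(z)=(\mathbb E|\Psi(z+\xi)|^\sigma)^{1/\sigma}$. Applying (4) to $|\Psi|^\sigma\in L^{2/\sigma}(\mu)$ gives $\|G(z_t)\|_q\le\sqrt S$. Hence $W_t=|\Psi(x_t)|G(z_t)$ satisfies $\|W_t\|_p\le S$.

If $G(z)<\infty$, a Gaussian change of measure gives
$$\partial^{\mathbf j}\Phi(z+e)=\mathbb E\big\{\Psi(z+\xi)\,H_{\mathbf j}(\xi-e)\exp(\langle\xi,e\rangle-|e|^2/2)\big\}.$$
By Hölder's inequality, $\Phi$ is therefore smooth on $\mathbb R^n$, and
$$|\partial^{\mathbf j}\Phi(z+e)|\le CG(z)\qquad(|e|\le1,\ |\mathbf j|\le k).\tag{12}$$

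*Step 2: the preliminary estimates.* Call $t$ *good* if it is mature and $|\hat z_t-z_t|\le\sqrt\gamma$. This event belongs to $\mathcal F_t$. For mature $t$,
$$|\hat z_t-z_t|\le\sqrt n\,\gamma+|\bar\xi|,$$
where $\bar\xi$ is the average noise at the first $V$ visits to the cube.

Number the cubes in order of first visit. For a given number, the sum of the noises at the first $V$ visits, or at all visits if there are fewer, has predictable coefficients in $\{0,1\}$. At most $V$ of them are nonzero. Each coordinate of the sum is thus sub-Gaussian with variance parameter $V$. For large $T$, a union bound shows that all mature times are good except with probability $2nT\exp(-V\gamma/(8n))=o(1)$.

By Gaussian concentration and the Lipschitz representation in Lemma 3, all coordinates of $x_1,\dots,x_T$ lie within $\log T$ of their means with probability $1-o(1)$. The number of immature times is then at most
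$$V(2\gamma^{-1}\log T+2)^n\le T^{(n+3)\tau}.$$
Let $E$ be the event that both conclusions hold.

*Step 3: the error.* By closure, $\tilde{\mathbf K}-\mathbf K=\hat\Sigma_0^{-1}\tilde R$, where
$$\tilde R=\frac1T\sum_t\Psi(x_t)(Y_t-\Phi(z_t))^\top .$$
On $E$ we have $\tilde R=R_1+R_2+R_3$, with
$$R_1=\frac1T\sum_{t\text{ good}}\Psi(x_t)\big(Y_t-\mathbb E\{Y_t|\mathcal F_t\}\big)^\top,$$
$$R_2=\frac1T\sum_{t\text{ good}}\Psi(x_t)\big(\mathbb E\{Y_t|\mathcal F_t\}-\Phi(z_t)\big)^\top,$$
$$R_3=-\frac1T\sum_{t\text{ immature}}\Psi(x_t)\Phi(z_t)^\top .$$

For good $t$, (12) gives $\mathbb E\{|Y_t|^p\mid\mathcal F_t\}\le CG(z_t)^p$. By (8), $\|R_1\|_p\le CST^{1/p-1}$.

For good $t$, $\mathbb E\{Y_t|\mathcal F_t\}$ is the Taylor polynomial of $\Phi$ of degree $k-1$ about $\hat z_t$, evaluated at $z_t$. By (12), the remainder is at most $C\gamma^{k/2}G(z_t)$. Hence $\|R_2\|_p\le CST^{-1/2}$.

Finally, on $E$ we have $\|R_3\|_F\le T^{(n+3)\tau-1}(\sum_tW_t^p)^{1/p}$. Together with (10), these estimates give
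$$\|\mathbf 1_E\tilde R\|_p\le CST^{(n+3)\tau+1/p-1}=S\cdot o(T^{-\alpha}).$$
Markov's inequality, applied to $\mathbf 1_E\tilde R$ and to $\hat\Sigma_0^{-1}$, completes the proof. ∎

### C. Lower bounds

A lower bound is relevant to (1) only if $B$ stays under control. Since $B$ is an expected inverse, this needs an estimate even on very unlikely trajectories.

**Lemma 6.** *Fix $\rho$, $\eta>0$ and $C_0>0$. Consider systems and dictionaries indexed by $T$ that satisfy Assumption 1, $\Sigma_0\succeq I$, $N\le\log T$, and*

- *(a) $\mathbb E\{|\Psi|^2\,\mathbf 1(|\Psi|^2>T^{1-\eta})\}\to0$;*
- *(b) $\mathbb E|\Psi|^{10}\le T^{C_0}$;*
- *(c) $\mu(|a^\top\Psi|\le s)\le T^{C_0}s^{1/\log T}$ for all unit vectors $a$ and all $0<s<1$.*

*Then $B\le17N$ for all large $T$.*

*Proof.* Let $\lambda$ be the smallest eigenvalue of $\hat\Sigma_0$, and let $b=T^{1-\eta}$. For a unit vector $a$, put $\phi_a=(a^\top\Psi)^2\mathbf 1(|\Psi|^2\le b)$. Then $0\le\phi_a\le b$, and $\mathbb E\phi_a\ge0.9$ for large $T$ by (a).

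Apply (7) to $\exp(-\phi_a/(\ell b))$, using $e^{-x}\le1-0.6x$ on $[0,1]$. Markov's inequality gives
$$\mathbb P\Big(\sum_t\phi_a(x_t)\le T/3\Big)\le\exp\big(-T^\eta/(6\ell)\big).$$
The unit sphere has a $1/T$-net with at most $(3T)^N$ points, and $|\phi_a-\phi_{a'}|\le2b|a-a'|$. Therefore, for large $T$,
$$\mathbb P(\lambda<1/4)\le(3T)^N\exp\big(-T^\eta/(6\ell)\big).\tag{13}$$

Next suppose that $T\lambda\le s^2$ and $\max_t|\Psi(x_t)|\le1/s$. Then some point $a$ of a fixed $s^2$-net satisfies $|a^\top\Psi(x_t)|\le2s$ for all $t\le T$. By (b), (c) and (7), for $s<1/2$,
$$\mathbb P(T\lambda\le s^2)\le T^{C_0+1}s^{10}+(3/s^2)^N\big(T^{C_0}(2s)^{1/\log T}\big)^{T/\ell}.$$
For large $T$ and $s\le\exp(-\log^3T)$, the last term is at most $s^{-3N+T/(2\ell\log T)}\le s^{10}$. Integrating this tail bound gives $\mathbb E\lambda^{-4}\le\exp(9\log^3T)$. By (13),
$$\mathbb E\lambda^{-2}\le16+\sqrt{\mathbb E\lambda^{-4}\;\mathbb P(\lambda<1/4)}=16+o(1).$$
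Since $B\le N\,\mathbb E\lambda^{-2}$, the lemma follows. ∎

We now construct the hard systems. From here on, $A\approx A'$ means $A/A'=T^{o(1)}$. We repeatedly use the fact that a fixed nondegenerate Gaussian density changes by a factor $T^{o(1)}$ when a point of size $O(\sqrt{\log T})$ moves a bounded distance.

Fix $0<r<\rho$ and $0<\eta<1$. Take levels $0\le M\le L$ with $L^2\le2(1-\eta)\log T$, to be chosen later. Define
$$\beta(u)=(1-|u-L|)_+,\qquad g=\mathbf 1_{[M,M+1]},\qquad \bar g(u)=\mathbb Eg(ru+\sqrt{1-r^2}\,\xi),$$
$$f(u,w)=\beta(u)\bar g(u)\tanh w,\qquad \kappa=\|f\|_2/\|g\|_2\le1,$$
where the norms are taken under the standard Gaussian law. For $0\le\theta\le T^{-\eta}$, consider
$$\begin{aligned}u_{t+1}&=ru_t+\sqrt{1-r^2}\,\xi_{t,1},& w_{t+1}&=\xi_{t,2},\\ v_{t+1}&=\theta\beta(u_t)\tanh w_t+\xi_{t,3},\qquad& \zeta_{t+1}&=\theta\kappa w_t/T+\xi_{t,4}.\end{aligned}\tag{14}$$
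In the state $x=(u/\sqrt{1-r^2},w,v,\zeta)$, this has the form (2). Its Lipschitz constant is at most $r+3\theta$, which is below $\rho$ for large $T$.

The dictionary is the same for all $\theta$:
$$\psi_1=\frac{f(u,w)}{\|f\|_2}+\frac wT,\qquad \psi_2=\frac{g(u)\,v}{\|g\|_2}+\zeta .$$
The terms $w/T$ and $\zeta$ keep the Gram matrix invertible on trajectories that never reach the levels $L$ and $M$. Because $\psi_1$ is odd in $w$ and the four noises are independent,
$$\mathbb U\psi_1=0,\qquad \mathbb U\psi_2=\theta\kappa\,\psi_1.\tag{15}$$
Thus the dictionary is exactly closed, with $\mathbf K_{12}=\theta\kappa$ and all other entries zero.

On the support of $\beta$ we have $\bar g\approx\Gamma$, where $\Gamma=\exp\big(-\frac{(M-rL)^2}{2(1-r^2)}\big)$. Consequently
$$\|f\|_2\approx e^{-L^2/4}\Gamma,\qquad\|g\|_2\approx e^{-M^2/4},\qquad\kappa\approx e^{(M^2-L^2)/4}\Gamma.\tag{16}$$

We next bound $S$. Since $w_t$ is independent of $(u_t,v_t,\zeta_t)$, the matrix $\Sigma_0$ is diagonal. The two terms of $\psi_1$ have the same sign, so $1\le\mathbb E\psi_1^2\le(1+1/T)^2$. Separating the noises $\xi_{t,3}$ and $\xi_{t,4}$ from the drifts gives $2\le\mathbb E\psi_2^2\le2+4\theta^2$.

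To bound $B$, we check the conditions of Lemma 6. By (16),
$$|\Psi|\le T^{(1-\eta)/2+o(1)}(1+|v|+|w|+|\zeta|).$$
Each moment of the last factor is bounded uniformly in $T$ and $\theta$. This gives (b). Markov's inequality with a sufficiently high moment gives (a), with $\eta/2$ in place of $\eta$.

For (c), suppose first that $|a_1|\ge1/2$. Given $(u,v,\zeta)$, the function $a^\top\Psi$ is monotone in $w$, with slope at least $1/(2T)$ in absolute value. Otherwise $|a_2|\ge1/2$, and $a^\top\Psi$ contains $a_2$ times the latest noise in $\zeta$, which is independent of the rest. In both cases $\mu(|a^\top\Psi|\le s)\le2Ts$.

For large $T$, the systems therefore satisfy
$$\Sigma_0\succeq I,\qquad\Delta\le S\le4,\qquad B\le34.\tag{17}$$

**Theorem 7.** *Fix $0<\rho<1$ and $n\ge4$. Let $\mathcal C_T$ be the class of pairs $(F,\Psi)$ on $\mathbb R^n$ with $N=2$ that satisfy Assumption 1 and (17). A sequence of estimators $\check{\mathbf K}$ satisfies*
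$$\inf_{(F,\Psi)\in\mathcal C_T}\mathbb P\big(\|\check{\mathbf K}-\mathbf K\|_F\le T^{-\alpha}\big)\longrightarrow0$$
*in each of the following cases:*

- *(i) the estimators are arbitrary and $\alpha>\alpha_{\rm state}(\rho)$;*
- *(ii) the estimators are lifted and $\alpha>\alpha_{\rm lift}(\rho)$.*

*Proof.* Extra coordinates can be filled with independent noise, so let $n=4$. Write $\alpha_*$ for $\alpha_{\rm state}$ in case (i) and for $\alpha_{\rm lift}$ in case (ii). Choose $r<\rho$ and $\eta$ such that $\alpha_*(r)+\eta<\alpha$.

The law of the path $(u_t,w_t)_{0\le t\le T+1}$ does not depend on $\theta$. Given this path, the variables $v_t,\zeta_t$, $1\le t\le T+1$, are independent Gaussians of unit variance, with means given by (14).

*Case (i).* Take
$$L^2=2(1-\eta)\log T,\qquad M=\frac{2rL}{1+r^2}.$$
Then (16) gives
$$\kappa\approx\exp\Big(-\frac{L^2}{4}+\frac{r^2L^2}{2(1+r^2)}\Big)=T^{-(1-\eta)\alpha_*(r)}.$$
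Let $Q_\theta$ be the joint law of the $(u,w)$ path and all the $v_t,\zeta_t$. Since $\mathbb E\beta(u_t)^2\approx T^{\eta-1}$,
$$\mathrm{KL}(Q_\theta\|Q_0)\le\frac{(T+1)\theta^2}{2}\big(\mathbb E\beta(u_t)^2+T^{-2}\big)\le T^{-\eta+o(1)}.$$

*Case (ii).* Take
$$M=L,\qquad L^2=(1+r)(1-\eta)\log T.$$
Then
$$\kappa\approx\Gamma=\exp\Big(-\frac{(1-r)L^2}{2(1+r)}\Big)=T^{-(1-\eta)\alpha_*(r)}.$$
The lifted data do not involve $v_t$ when $g(u_t)=0$. Define $Q_\theta$ as before, but with those $v_t$ deleted. We have
$$\mathbb E\{\beta(u_t)^2g(u_{t+1})\}\approx e^{-L^2/2}\Gamma=T^{\eta-1},$$
and hence
$$\mathrm{KL}(Q_\theta\|Q_0)\le\frac{(T+1)\theta^2}{2}\big(\mathbb E\{\beta(u_t)^2g(u_{t+1})\}+T^{-2}\big)\le T^{-\eta+o(1)}.$$

In both cases the estimator is a function of an observation with law $Q_\theta$. By Pinsker's inequality, the total variation distance from $Q_\theta$ to $Q_0$ tends to zero uniformly in $\theta$.

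Fix an integer $J$ and let $\theta_j=jT^{-\eta}/J$ for $1\le j\le J$. By (15), the corresponding matrices $\mathbf K^{(j)}$ are at least $\kappa T^{-\eta}/J$ apart. This exceeds $2T^{-\alpha}$ for large $T$. The events $E_j=\{\|\check{\mathbf K}-\mathbf K^{(j)}\|_F\le T^{-\alpha}\}$ are then disjoint, so $Q_0(E_j)\le1/J$ for some $j$. For this $j$, we get $Q_{\theta_j}(E_j)\le1/J+o(1)$. Since $J$ is arbitrary, the theorem follows. ∎

**Remark 8.** The hard dictionary varies with $T$. Theorem 7 therefore limits bounds that, like (1), are uniform over dictionaries with given $\Delta,S,B$. It does not exclude a $T^{-1/2}$ rate whose constant depends on finer properties of $\Psi$.

The Perron–Frobenius matrix in [1] is $\mathbf P=\Lambda^{-1}\mathbf K^\top\Lambda$, where $\Lambda$ is a known Gram matrix of the dictionary. Let $c_\Lambda$ denote the condition number of $\Lambda$.

**Corollary 9.** *Let $\Lambda$ be a known positive definite matrix that does not depend on $F$. Theorems 4 and 5 hold for the corresponding estimators of $\mathbf P$, with the bounds multiplied by $c_\Lambda$. If $c_\Lambda$ stays bounded, Theorem 7 also holds for $\mathbf P$.*

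*Proof.* The linear map $\mathbf K\mapsto\Lambda^{-1}\mathbf K^\top\Lambda$ and its inverse each increase Frobenius norms by a factor of at most $c_\Lambda$. ∎

## IV. Examples

Both examples use the stationary process
$$u_{t+1}=\rho u_t+\sqrt{1-\rho^2}\,\xi_t .$$
After rescaling, it has the form (2) and is the first coordinate of Example 1 in [1]. In each example we prove that least squares satisfies
$$\frac{\log\|\hat{\mathbf K}-\mathbf K\|_F}{\log T}\longrightarrow-\frac{1-\rho}{2}\quad\text{in probability},\tag{18}$$
although $\Delta,S,B\le T^{o(1)}$. The upper bound in (18) is then given by Theorem 4.

For the lower bounds, fix a small $\eta>0$ and put $m^2=(1+\rho)(1-\eta)\log T$. On $[m-1,m+1]^2$, the density of $(u_{t-1},u_t)$ is $\approx e^{-m^2/(1+\rho)}=T^{\eta-1}$.

We also need a counting fact. Let $p_t=p(u_{t-1},u_t,u_{t+1})\in[0,1]$, and let $Z$ be the sum of $p_t$ over even $t$ in $[2,T]$. By (6) and the Markov property,
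$$|\operatorname{Cov}(p_s,p_t)|\le\rho^{|t-s|-2}\,\mathbb Ep_t\qquad(|t-s|\ge2).$$
Thus $\operatorname{Var}Z\le C\,\mathbb EZ$, and Chebyshev's inequality gives
$$T\,\mathbb Ep_t\to\infty\quad\Longrightarrow\quad Z\to\infty\ \text{ in probability}.\tag{19}$$

**Example 1 (one fixed observable).** Add a second coordinate $v_t$ consisting of independent standard Gaussians. Take $N=1$ and
$$\psi(u,v)=\chi(u)\,v,\qquad\chi(u)=\frac{e^{u^2/4}}{1+|u|}\ge\frac12 .$$
Then $\mathbf K=0$ and $\Delta=S=\sqrt{2/\pi}$. Since $\hat\Sigma_0\ge\sum_tv_t^2/(4T)$,
$$B\le\frac{16T^2}{(T-2)(T-4)}\qquad(T>4).$$

By (19), with probability tending to one there is a time $2\le t\le T$ with $u_{t-1},u_t\in[m,m+1]$. Condition on the $u$ path and fix the first such $t$. The sum $T\hat\Sigma_1$ is affine in $v_t$, with slope
$$\chi(u_t)\big(\chi(u_{t-1})v_{t-1}+\chi(u_{t+1})v_{t+1}\big).$$
A standard Gaussian $v$ satisfies $\mathbb P(|v+b|\le1/\log T)\le1/\log T$ for every $b$. Apply this first to $v_{t-1}$ and then to $v_t$. With probability tending to one,
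$$|T\hat\Sigma_1|\ge\frac{\chi(u_{t-1})\chi(u_t)}{\log^2T}\approx T^{(1+\rho)(1-\eta)/2}.$$
Also $\hat\Sigma_0\le\log T$ with probability tending to one. Since $\eta$ is arbitrary, (18) follows.

Thus (1), with $\Delta$ an unconditional variance, fails for a fixed linear system and a fixed continuous observable.

**Example 2 (polynomials).** Let $h_i$ be the orthonormal Hermite polynomials. Fix $c$ with $(1+\rho)/4<c<1/2$, and take
$$\Psi=[h_0(u),\dots,h_d(u)]^\top,\qquad d=\lfloor c\log T\rfloor .$$
Then $\mathbf K=\operatorname{diag}(1,\rho,\dots,\rho^d)$, $\Sigma_0=I$ and $\Delta\le S=N=d+1$. We use the inequality $|h_i(u)|\le e^{u^2/4}$ from [19].

*The Gram matrix.* We check the conditions of Lemma 6. Choose $\eta'>0$ with $4(c+\eta')<2-4\eta'$, and let $j=\lfloor\eta'\log T\rfloor$. For large $T$, the event $|\Psi|^2>T^{1-\eta'}$ implies $u^2>(2-4\eta')\log T$. The recurrence $uh_i=\sqrt{i+1}\,h_{i+1}+\sqrt i\,h_{i-1}$ gives $\|u^jh_i\|_2^2\le(4(d+j))^j$ for $i\le d$. The expectation in (a) is therefore at most
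$$N\Big(\frac{4(c+\eta')}{2-4\eta'}\Big)^j\longrightarrow0 .$$

Condition (b) follows from $\|h_i\|_{10}\le3^i$, which is (4) with $p=2$ for the process with parameter $1/3$. Condition (c) follows from the Carbery–Wright inequality [20]: a polynomial $P$ of degree at most $d$ with unit Gaussian $L^2$ norm satisfies $\mathbb P(|P|\le s)\le Cd\,s^{1/d}$.

Hence $B\le17N$, and (1) would predict an error of order at most $T^{-1/2}\log^{3/2}T$.

*An interval on which $h_d$ is large.* The function $\varphi=h_de^{-u^2/4}$ solves $\varphi''+\omega\varphi=0$, where $\omega=d+\frac12-\frac{u^2}4$. Because $c>(1+\rho)/4$, the minimum of $\omega$ on $[0,m+1]$ tends to infinity. On this interval, the function $\varphi^2+\varphi'^2/\omega$ has derivative $-\omega'\varphi'^2/\omega^2\ge0$. Its value at $0$ is at least $1/(d+1)$, since
$$h_{2i}(0)^2=\binom{2i}{i}4^{-i}\ge\frac1{2i+1},\qquad h_d'=\sqrt d\,h_{d-1}.$$

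By Sturm comparison, $\varphi$ has two zeros in $[m-\frac12,m+\frac12]$ for large $T$. At a critical point between them, $|\varphi|\ge(d+1)^{-1/2}$. Since $|\varphi''|\le d+1$ on $[0,m+1]$, there is an interval $I\subset[m-1,m+1]$ of length $1/(d+1)$ on which $|\varphi|\ge1/(d+1)$. Thus $|h_d|\approx A$ on $I$, where $A=e^{m^2/4}$ is a positive power of $T$.

*Anticoncentration.* Let $R_{dd}$ be the entry of $R$ indexed by $(h_d,h_d)$. Let $\mathcal G$ be generated by the states at odd times. Given $\mathcal G$, the states at even times are independent. Apart from a $\mathcal G$-measurable term and possibly one conditionally independent end term, $TR_{dd}$ is the sum over even $t\le T$ of
$$X_t=h_d(u_t)\big[h_d(u_{t-1})+h_d(u_{t+1})-\rho^dh_d(u_t)\big].$$

Call an even time $t$ *active* if $u_{t-1}\in I$ and $u_{t+1}\in[\rho m,\rho m+1]$. At an active time, two ranges of values of $X_t$ are possible.

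- If $u_t\in I$, then $|X_t|\approx A^2$. Indeed, $|h_d(u_{t+1})|\le A^{\rho^2}T^{o(1)}$ and $\rho^d\approx T^{-c\log(1/\rho)}$, so the first term in the bracket dominates.
- With conditional probability at least $1/2$, we have $|X_t|\le A^{1+b^2}T^{o(1)}$, where $b=(\rho+\rho^2)/(1+\rho^2)<1$. This is because $u_t$, given $\mathcal G$, is Gaussian with mean $bm+O(1)$ and variance at most one.

Let $\lambda=A^2T^{-\eta}$. For large $T$, no interval of length $2\lambda$ meets both ranges. Put
$$\mathcal Q(X)=\sup_y\mathbb P(|X-y|\le\lambda\mid\mathcal G),\qquad p_t=\mathbf 1(t\text{ active})\,\mathbb P(u_t\in I\mid\mathcal G).$$
Then $1-\mathcal Q(X_t)\ge p_t/2$.

The Kolmogorov–Rogozin inequality [21] states that, for independent summands,
$$\mathcal Q\Big(\sum_tX_t\Big)\le C\Big(\sum_t(1-\mathcal Q(X_t))\Big)^{-1/2}.$$
Adding the end term cannot increase $\mathcal Q$. Hence $\mathbb P(|TR_{dd}|\le\lambda\mid\mathcal G)\le C(Z/2)^{-1/2}$. Moreover,
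$$\mathbb Ep_t=\mathbb P\big(u_{t-1}\in I,\ u_t\in I,\ u_{t+1}\in[\rho m,\rho m+1]\big)\approx T^{\eta-1},$$
so $Z\to\infty$ by (19). With probability tending to one, therefore,
$$|R_{dd}|\ge\lambda/T\ge T^{-(1-\rho)/2-2\eta}.$$

Finally, (3) gives $\|\hat{\mathbf K}-\mathbf K\|_F\ge|R_{dd}|/\operatorname{Tr}\hat\Sigma_0$, and $\operatorname{Tr}\hat\Sigma_0\le\log^2T$ with probability tending to one. This proves (18).

In both examples, Theorem 5 shows that the estimator (11) is more accurate than least squares by a positive power of $T$.

## V. Conclusion

For stationary $\rho$-contractions with standard Gaussian noise and a closed dictionary, we have found the best exponents of error bounds that depend only on $\Delta$, $S$ and $B$. In each fixed dimension $n\ge4$, the exponent is $(1-\rho)/2$ from lifted data, where least squares attains it. From the states it is $(1-\rho^2)/(2+2\rho^2)$, in the sense that every smaller exponent is attainable and no larger one is. Both tend to zero as $\rho\to1$. Our results leave open the exponent for state-based estimators when the dimension grows with $T$, and the minimax exponents in dimensions below four.

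## References

[1] Y. Chen and U. Vaidya, "Sample complexity for nonlinear dynamics," arXiv:1810.11747, 2018.

[2] M. O. Williams, I. G. Kevrekidis and C. W. Rowley, "A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition," *J. Nonlinear Sci.*, vol. 25, 2015.

[3] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," arXiv:1802.08334, 2018.

[4] Y. Jedra and A. Proutiere, "Finite-time identification of stable linear systems: Optimality of the least-squares estimator," arXiv:2003.07937, 2020.

[5] A. Y. Lokhov, M. Vuffray, D. Shemetov, D. Deka and M. Chertkov, "Online learning of power transmission dynamics," arXiv:1710.10021, 2017.

[6] F. Nüske, S. Peitz, F. Philipp, M. Schaller and K. Worthmann, "Finite-data error bounds for Koopman-based prediction and control," arXiv:2108.07102, 2021.

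[7] F. M. Philipp, M. Schaller, S. Boshoff, S. Peitz, F. Nüske and K. Worthmann, "Variance representations and convergence rates for data-driven approximations of Koopman operators," arXiv:2402.02494, 2024.

[8] I. Ziemann and S. Tu, "Learning with little mixing," arXiv:2206.08269, 2022.

[9] V. Kostic, K. Lounici, P. Novelli and M. Pontil, "Sharp spectral rates for Koopman operator learning," arXiv:2302.02004, 2023.

[10] O. Kachaiev, S. Villa and L. Rosasco, "Learning ergodic dynamical systems from a finite trajectory," arXiv:2607.22399, 2026.

[11] A. Dhor and P.-Y. Chen, "Intrinsic structure: Spectral identifiability for mechanistic interpretability," arXiv:2608.10172, 2026.

[12] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.

[13] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.

[14] Y. Kook and S. S. Vempala, "Zeroth-order logconcave sampling," arXiv:2507.18021, 2025.

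[15] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, 1965.

[16] A. Nemirovski, *Topics in Non-parametric Statistics*, Lecture Notes in Mathematics, vol. 1738, Springer, 2000.

[17] V. Koltchinskii and M. Li, "Functional estimation in high-dimensional and infinite-dimensional models," arXiv:2310.16129, 2023.

[18] L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira, "Sub-Gaussian mean estimators," *Ann. Statist.*, vol. 44, 2016.

[19] J. Indritz, "An inequality for Hermite polynomials," *Proc. Amer. Math. Soc.*, vol. 12, 1961.

[20] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

[21] B. A. Rogozin, "An estimate for concentration functions," *Theory Probab. Appl.*, vol. 6, 1961.
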